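# BLIND ESTIMATION OF THE CLUTTER RANK BELOW THE PHASE TRANSITION FROM CONTAMINATED TRAINING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank detectors require the clutter rank, which must be inferred from $N$ training vectors of dimension $M$. When $M$ and $N$ are comparable and the data are target-free, no blind estimator can consistently count clutter eigenvalues below $\sqrt{M/N}$ times the noise power. Target contamination is usually seen as a further obstacle. We show that it can remove this barrier. Suppose that a fixed fraction of the samples contains a target whose unknown signature overlaps every clutter direction, and that the sample covariance matrix has at least one outlying eigenvalue. A polynomial-time estimator then finds the exact rank whenever the smallest clutter eigenvalue is much larger than $N^{-1/2}$. This order is optimal even if the clutter directions are known. We also determine how much contamination is needed: for a target of fixed power at most the noise power, the critical number of contaminated samples is of order $N^{3/4}$. For sufficiently weak targets, the outlier condition is sharp as well.

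***Index Terms***— Clutter Rank, Contaminated Training Data, Spiked Models, Contiguity

## 1. INTRODUCTION

Adaptive detection in radar and array processing often relies on the covariance model
$$\mathbf R=\mathbf\Gamma+\sigma^2\mathbf I,\qquad \mathbf\Gamma=\sum_{k=1}^K\gamma_k\mathbf u_k\mathbf u_k^*,$$
where $\gamma_1>\dots>\gamma_K>0$ and the $\mathbf u_k\in\mathbb C^M$ are orthonormal. Detectors such as the low-rank adaptive normalized matched filter (LR-ANMF) take the clutter rank $K$ as an input. It is usually estimated from the eigenvalues of the sample covariance matrix (SCM) $\hat{\mathbf R}=N^{-1}\sum_n\mathbf y_n\mathbf y_n^*$ [1]. When $M/N\to c$, this succeeds if $\gamma_K$ exceeds the phase transition $\sigma^2\sqrt c$ of [2]. Weaker components of unknown direction cannot be detected consistently [3].

In practice a target may be present in $N_c$ of the training samples. Vallet, Ginolhac, Pascal and Forster [4] analysed the LR-ANMF for independent samples
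$$\mathbf y_n\sim\mathcal N_{\mathbb C^M}\big(\mathbf 0,\ \mathbf R+\epsilon_n\rho^2\mathbf a\mathbf a^*\big),\qquad \epsilon_n\in\{0,1\},\quad \sum_n\epsilon_n=N_c,\tag{1}$$
with $\|\mathbf a\|=1$. Their Remark 2 warns that contamination can create an extra outlier and bias eigenvalue-based estimates of $K$. We ask whether contaminated data really say less about $K$ than clean data do. Our estimators are *blind*: they know nothing about the orientation of $(\mathbf a,\mathbf u_1,\dots,\mathbf u_K)$ or the positions of the contaminated samples.

Contaminated data can in fact say much more. An intermittent target makes the leading principal component non-Gaussian. A fourth-order statistic then yields a noisy copy of $\mathbf a$, which can be used to probe clutter directions hidden in the noise bulk.

The closest mechanism we know is due to Bardone and Goldt [5]. They show that, with $N\gg M\log^2M$ samples, a covariance spike helps gradient descent find a non-Gaussian direction whose latent variable is correlated with it. Spectral thresholds can also be lowered by several correlated views [6], or by sparse priors or non-Gaussian noise [7]. Here there is one view, the directions are unstructured, and both the noise and the components to be counted are Gaussian. To our knowledge, consistent rank estimation below the transition in this setting is new, as are the critical scales.

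Our estimator borrows the kurtosis iteration of FastICA [8], moment estimation from independent samples [9], and moment determinants [10]. The lower bounds use the conditional second moment method, as in [7].

Section 2 constructs the estimator, Section 3 proves the lower bounds, and Section 4 gives an example.

## 2. RANK ESTIMATION WITH CONTAMINATED SAMPLES

Throughout, $M/N\to c\in(0,1)$, while $K\ge1$ and $\sigma^2$ are fixed. The quantities $\gamma_k$, $\tau_k=|\mathbf a^*\mathbf u_k|^2$, $\kappa=N_c/N$ and $\rho^2$ may depend on $N$, and have finite limits. We assume that:

- the limits of the $\gamma_k$ are distinct, so that only $\gamma_K$ may tend to zero;
- the limits of the $\tau_k$ are positive;
- $N_c\to\infty$ and $\lim\kappa<1$.

Clean data correspond to $\rho=0$. Define
$$s=\kappa\rho^2,\qquad \nu=\kappa(1-\kappa)\rho^4,\qquad \bar{\mathbf\Gamma}=\mathbf\Gamma+s\,\mathbf a\mathbf a^*,\qquad \ell=\lim\|\bar{\mathbf\Gamma}\|.$$
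Thus $s$ and $\nu$ are the mean and variance of the contamination power across the samples, and $\mathbb E\hat{\mathbf R}=\bar{\mathbf\Gamma}+\sigma^2\mathbf I$. We use the following known result.

**Theorem 1** ([11]). *Let $\mathbf W$ be $M\times n$ with i.i.d. $\mathcal N_{\mathbb C}(0,\sigma^2/n)$ entries, where $M/n\to c'\in(0,1)$. Let $\mathbf P$ be deterministic, with fixed rank and fixed nonzero singular values. The outliers of $(\mathbf P+\mathbf W)(\mathbf P+\mathbf W)^*$ correspond to the eigenvalues of $\mathbf P\mathbf P^*$ above $\sigma^2\sqrt{c'}$. Suppose the largest such eigenvalue, $\lambda$, is simple, with unit eigenvector $\mathbf v$. Then the top outlier is isolated, and its unit eigenvector satisfies*
$$|\mathbf v^*\hat{\mathbf u}|^2\xrightarrow{a.s.}\frac{\lambda^2-\sigma^4c'}{\lambda(\lambda+\sigma^2c')}.$$
*Its projection on the rest of the range of $\mathbf P$ tends to zero.*

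Counting outliers of $\hat{\mathbf R}$ therefore counts the eigenvalues of $\bar{\mathbf\Gamma}$ above $\sigma^2\sqrt c$, which may give any number from $0$ to $K+1$. We instead estimate the moments
$$m_j=\mathbf a^*\bar{\mathbf\Gamma}^j\mathbf a,\qquad g_j=\mathbf a^*\mathbf\Gamma^j\mathbf a.$$
For $j\ge1$ we have $g_j=\sum_k\tau_k\gamma_k^j$, which involves every clutter eigenvalue.

Fix $\delta\in(0,1-c)$ and a sequence $A_N\to\infty$. Shuffle the samples and form disjoint blocks: block $0$ has size $\lfloor(1-\delta)N\rfloor$, and block $i\ge1$ has size $\lfloor2^{-i}\delta N\rfloor$. Write $\hat{\mathbf R}_i$ for the SCM of block $i$ and $\langle\cdot\rangle_i$ for an average over it. Set $\hat\sigma^2=M^{-1}\operatorname{tr}\hat{\mathbf R}$.

**(a) Two copies of the signature.** Let $\hat{\mathbf u}$ be the leading unit eigenvector of $\hat{\mathbf R}_0$, let $t_n=\hat{\mathbf u}^*\mathbf y_n$, and put
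$$\mathbf h_i=\Big\langle\big(\tfrac12|t|^2-\langle|t|^2\rangle_i\big)\,\bar t\,\mathbf y\Big\rangle_i,\qquad i=1,2.$$

**(b) Contaminated moments.** For $j\ge0$, put
$$\mathbf z_j=(\hat{\mathbf R}_{j+2}-\hat\sigma^2\mathbf I)\cdots(\hat{\mathbf R}_3-\hat\sigma^2\mathbf I)\,\mathbf h_2,\qquad \hat q_j=\operatorname{Re}\mathbf h_1^*\mathbf z_j,\qquad \hat m_j=\hat q_j/\hat q_0,$$
where $\mathbf z_0=\mathbf h_2$.

**(c) Contamination power.** With $\hat v_j=\langle|t|^{2j}\rangle_1/j!$, put
$$\hat\mu_2=\hat v_2-\hat v_1^2,\qquad \hat\mu_3=\hat v_3-3\hat v_1\hat v_2+2\hat v_1^3,$$
$$\hat s=\frac{\hat q_0}{2\hat\mu_2^2}\left(\sqrt{(\hat\mu_3/\hat\mu_2)^2+4\hat\mu_2}-\hat\mu_3/\hat\mu_2\right).$$

**(d) Rank.** Put $\hat g_0=1$ and
$$\hat g_j=\hat m_j-\hat s\sum_{i=0}^{j-1}\hat m_i\,\hat g_{j-1-i},\qquad \hat\Delta_k=\det(\hat g_{i+j-1})_{i,j=1}^k,\tag{2}$$
$$\hat K=\min\Big\{k\ge0:\ \hat\Delta_{k+1}\le A_N/(\sqrt N\,\hat q_0)\Big\}.$$
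If a required expression is undefined, set $\hat K=0$.

**Theorem 2.** *Assume that $\ell>\sigma^2\sqrt c$ and*
$$\sqrt N\,\nu^2\gamma_K\to\infty.\tag{3}$$
*Choose $\delta$ so that $(1-\delta)\ell^2>\sigma^4c$, and let $A_N=o(\sqrt N\nu^2\gamma_K)$. Then*
$$\mathbb P(\hat K=K)\to1.$$
*If moreover $\nu$ and $\gamma_K$ have positive limits, then $s$ and all the $\gamma_k,\tau_k$ can be estimated blindly with error $O_P(N^{-1/2})$. In that case there are also blind unit vectors $\tilde{\mathbf u}_k$ such that $|\mathbf u_k^*\tilde{\mathbf u}_k|^{-1}=O_P(1)$ and $\mathbf u_i^*\tilde{\mathbf u}_k=o_P(1)$ for $i\ne k$.*

The spectral condition now bears on the largest eigenvalue instead of the smallest. It holds for every contamination level if $\lim\gamma_1>\sigma^2\sqrt c$.

*Proof.* Set $e_N=N^{-1/2}\nu^{-2}$. By (3), $e_N=o(\gamma_K)$, and in particular $e_N\to0$.

*Step 1: the overlap $\beta=|\mathbf a^*\hat{\mathbf u}|^2$ has a positive limit in probability.* In coordinates adapted to $\mathbf u_1,\dots,\mathbf u_K,\mathbf a$, the matrix $\bar{\mathbf\Gamma}$ converges. The top eigenvalue of its limit is simple, with an eigenvector not orthogonal to $\mathbf a$. This is clear if $s\to0$. Otherwise $\ell\ge\lim(\gamma_1+s\tau_1)>\lim\gamma_1$. Interlacing then gives simplicity, and an eigenvector orthogonal to $\mathbf a$ would make $\ell$ an eigenvalue of the limit of $\mathbf\Gamma$.

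Condition on the clutter and target part of block $0$. By the law of large numbers, its normalized data matrix is within $o_P(1)$ in operator norm of a matrix $\mathbf P$ as in Theorem 1, with $\lambda=\ell$ and $c'=c/(1-\delta)$. Since the top outlier is isolated, this perturbation does not affect the limiting overlaps. The part of the leading eigenvector orthogonal to the range of $\mathbf P$ is isotropic, and contributes $o_P(1)$ to the inner product with $\mathbf a$. The claim follows.

*Step 2: estimation of $m_j$.* Only blocks $0,\dots,2K+3$ are needed. In each, the contaminated fraction is $\kappa+O_P(N^{-1/2})$. Condition on the labels and on block $0$. The other blocks are then independent.

Say that a random vector $\mathbf z$ *tracks* a bounded deterministic vector $\mathbf z^\circ$ if $\|\mathbf z\|=O_P(1)$ and $\mathbf d^*(\mathbf z-\mathbf z^\circ)=O_P(N^{-1/2})$, with bounds that do not depend on the deterministic unit vector $\mathbf d$.

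A sample with label $\epsilon$ has covariance $\mathbf R_\epsilon=\mathbf R+\epsilon\rho^2\mathbf a\mathbf a^*$. Its score $t$ has variance $w_\epsilon=\hat{\mathbf u}^*\mathbf R\hat{\mathbf u}+\epsilon\rho^2\beta$. Wick's formula gives
$$\mathbb E[\bar t\,\mathbf y]=\mathbf R_\epsilon\hat{\mathbf u},\qquad \mathbb E[|t|^2\bar t\,\mathbf y]=2w_\epsilon\mathbf R_\epsilon\hat{\mathbf u},\qquad \mathbb E|t|^{2j}=j!\,w_\epsilon^j.\tag{4}$$
The block averages of $\bar t\mathbf y$ and $|t|^2\bar t\mathbf y$ have variance $O(1/N)$ in each direction, hence total variance $O(1)$. Therefore $\mathbf h_1$ and $\mathbf h_2$ track the covariance of $w_\epsilon$ and $\mathbf R_\epsilon\hat{\mathbf u}$ under $\epsilon\sim\mathrm{Bernoulli}(\kappa)$, namely
$$\mathbf h^\circ=\nu\beta\,(\mathbf a^*\hat{\mathbf u})\,\mathbf a.$$

Since $\hat\sigma^2=\sigma^2+O_P(1/N)$ and $\|\hat{\mathbf R}_i\|=O_P(1)$, we may replace $\hat\sigma^2$ by $\sigma^2$ in (b). If $\mathbf z$ tracks $\mathbf z^\circ$ and is independent of block $i$, write
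$$\mathbf d^*\big[(\hat{\mathbf R}_i-\sigma^2\mathbf I)\mathbf z-\bar{\mathbf\Gamma}\mathbf z^\circ\big]=\mathbf d^*(\hat{\mathbf R}_i-\sigma^2\mathbf I-\bar{\mathbf\Gamma})\mathbf z+(\bar{\mathbf\Gamma}\mathbf d)^*(\mathbf z-\mathbf z^\circ).$$
Both terms are $O_P(N^{-1/2})$, the first by conditioning on $\mathbf z$. By induction, $\mathbf z_j$ tracks $\bar{\mathbf\Gamma}^j\mathbf h^\circ$. Conditioning on $\mathbf z_j$, which is independent of $\mathbf h_1$, gives
$$\hat q_j=\nu^2\beta^3m_j+O_P(N^{-1/2}),\qquad \hat m_j=m_j+O_P(e_N).\tag{5}$$

*Step 3: removal of the contamination.* By (4), $\hat\mu_2$ and $\hat\mu_3$ estimate, with error $O_P(N^{-1/2})$, the central moments of $w_\epsilon$:
$$\mu_2=\beta^2\nu,\qquad \mu_3=\beta^3\nu(1-2\kappa)\rho^2.$$
Hence $\hat\mu_3/\hat\mu_2$ and $\sqrt{\hat\mu_2}$ have error $O_P(e_N)$, and $\hat q_0/\hat\mu_2^2=\beta^{-1}+O_P(e_N)$. Since
$$\sqrt{(\mu_3/\mu_2)^2+4\mu_2}-\mu_3/\mu_2=2\beta s$$
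and the Euclidean norm is Lipschitz, $\hat s=s+O_P(e_N)$. The identity
$$\bar{\mathbf\Gamma}^j-\mathbf\Gamma^j=s\sum_{i=0}^{j-1}\bar{\mathbf\Gamma}^i\mathbf a\mathbf a^*\mathbf\Gamma^{j-1-i}$$
shows that the true moments satisfy the recursion in (2). Thus $\hat g_j=g_j+O_P(e_N)$.

*Step 4: the rank.* By the Cauchy–Binet formula, $\hat\Delta_k=\Delta_k+O_P(e_N)$, where
$$\Delta_k=\sum_{\substack{J\subset\{1,\dots,K\}\\|J|=k}}\ \prod_{i\in J}\tau_i\gamma_i\prod_{\substack{i,j\in J\\i<j}}(\gamma_i-\gamma_j)^2.$$
For $k\le K$, this is at least a constant multiple of $\gamma_K$, whereas $\Delta_{K+1}=0$. By (5), the threshold in (d) has order $A_Ne_N$. As $e_N\ll A_Ne_N\ll\gamma_K$, we obtain $\mathbb P(\hat K=K)\to1$.

*Step 5: the other parameters.* Suppose $\nu$ and $\gamma_K$ have positive limits. The $\gamma_k$ are the simple roots of $\det(g_{i+j}-xg_{i+j-1})_{i,j=1}^K$, and the $\tau_k$ then solve an invertible Vandermonde system. Both are smooth functions of the moments, which gives the stated rate.

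Lagrange interpolation at $0,\gamma_1,\dots,\gamma_K$ and the relation $\mathbf\Gamma^{j+1}\mathbf a=\bar{\mathbf\Gamma}\mathbf\Gamma^j\mathbf a-sg_j\mathbf a$ give
$$\mathbf u_k\mathbf u_k^*\mathbf a=\sum_{j=0}^Kc_{kj}\bar{\mathbf\Gamma}^j\mathbf a,$$
with coefficients that are smooth in $(s,\gamma,\tau)$. With estimated coefficients, $\sum_j\hat c_{kj}\mathbf z_j$ tracks $\mathbf u_k\mathbf u_k^*\mathbf h^\circ$, whose norm has a positive limit. Normalizing gives $\tilde{\mathbf u}_k$. ∎

**Remark 1.** No upper bound on $K$ is needed, and $\delta$ can be chosen from the data. The top eigenvalue of $\hat{\mathbf R}$ gives a consistent estimate $\hat\ell$ [11]. Take for $\delta$ the largest power of $1/2$ below $\frac12\min(1-c,\,1-\hat\sigma^4c/\hat\ell^2)$. With probability tending to one, this is one of two admissible deterministic values.

**Remark 2.** If $\mathbf a$ were known, it could replace $\mathbf h_1$ and $\mathbf h_2$, and clean data would suffice. Contamination is useful because it supplies such a probe to an observer who has none.

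## 3. OPTIMALITY OF THE CONDITIONS

To each model we associate the law $\mathbb P$ of the data after a common Haar unitary rotation and a uniform permutation of the samples. Two sequences of models are *inseparable* if no test between their laws has both error probabilities tending to zero. If their ranks differ, no estimator is then consistent for both, uniformly over orientations and positions. The error probability of $\hat K$ depends on neither.

**Proposition 1.** *If $\gamma_K=O(N^{-1/2})$, the model is inseparable from the one obtained by deleting its last clutter component. This remains true when all directions and labels are known.*

**Proposition 2.** *Assume that, for some $1\le K_0<K$,*
$$\lim\gamma_{K_0+1}<\sigma^2\sqrt c,\qquad \lim\ \rho^2\sum_{k\le K_0}\frac{\tau_k}{\sigma^2+\gamma_k}<1.\tag{6}$$
*If $\sqrt N\nu^2\to0$, the model is inseparable from one with the same $\sigma^2,\rho^2,N_c$ whose clutter covariance $\mathbf\Gamma_0$ has rank $K_0$. Moreover, $\|\mathbf\Gamma_0-\sum_{k\le K_0}\gamma_k\mathbf u_k\mathbf u_k^*\|\to0$.*

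**Proposition 3.** *If $\ell<\sigma^2\sqrt c$ and $\rho^2\le\sigma^2(1-c)^3/4$, the model is inseparable from white noise.*

The second condition in (6) holds whenever $\rho^2\le\sigma^2+\gamma_{K_0}$. Together with Theorem 2, the propositions give the following critical values.

| Setting | Critical value |
|---|---|
| Fixed contamination, $\ell>\sigma^2\sqrt c$ | $\gamma_K\asymp N^{-1/2}$ |
| Fixed clutter with $\gamma_1>\sigma^2\sqrt c>\gamma_K$, fixed $\rho^2>0$ satisfying (6) | $N_c\asymp N^{3/4}$ |
| Same clutter, fixed $\kappa\in(0,1)$ | $\rho^2\asymp N^{-1/8}$ |
| All parameters fixed, $0<\rho^2\le\sigma^2(1-c)^3/4$ | $\ell=\sigma^2\sqrt c$ |

In the last case the transition is all-or-nothing. Below it the data are inseparable from noise, and above it the entire clutter spectrum can be estimated.

In the proofs we take $\sigma^2=1$, and $C$ denotes constants independent of $N$. We write $\mathbb P\lhd\mathbb Q$ (contiguity) if $\mathbb Q(E_N)\to0$ implies $\mathbb P(E_N)\to0$. Contiguity implies inseparability.

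*Proof of Proposition 1.* Each sample contributes $x-\log(1+x)\le x^2/2$ to the Kullback–Leibler divergence, for some $0\le x\le\gamma_K$. The total divergence is bounded, which excludes a consistent test. ∎

The other two proofs use two lemmas.

**Lemma 1.** *Let $\tilde{\mathbb P}$ be the law obtained with i.i.d. Bernoulli$(\kappa)$ labels. Then $\mathbb P\lhd\tilde{\mathbb P}$ and $\tilde{\mathbb P}\lhd\mathbb P$.*

*Proof.* It suffices to prove this with the rotation included in the observation. By Bayes' formula,
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\frac{\tilde{\mathbb P}(\sum_n\epsilon_n=N_c\mid\text{observation})}{\tilde{\mathbb P}(\sum_n\epsilon_n=N_c)}.\tag{7}$$
The denominator has order $N_c^{-1/2}$. Given the observation, the labels are independent with parameters $\pi_n=\kappa\Lambda_n/(1-\kappa+\kappa\Lambda_n)$, where $\Lambda_n$ is the likelihood ratio between the two laws in (1).

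Put $\mu=\sum\pi_n$ and $V=\sum\pi_n(1-\pi_n)$. By the uniform local limit theorem for sums of independent Bernoulli variables (see [12]), the numerator equals
$$(2\pi V)^{-1/2}e^{-(N_c-\mu)^2/(2V)}+O(1/V).$$
We have $\pi_n(1-\pi_n)\ge\kappa(1-\kappa)\min(\Lambda_n,\Lambda_n^{-1})$. Since $\rho$ is bounded, $\log\Lambda_n$ is tight under either label. Hence $V\ge N_c/C$ with probability tending to one under both laws. On this event (7) is bounded, so $\mathbb P\lhd\tilde{\mathbb P}$.

Under $\tilde{\mathbb P}$, the variable $\mu$ has mean $N_c$ and variance at most $N_c$, and $V\le\mu$. Thus (7) is also bounded away from zero in probability, so $\tilde{\mathbb P}\lhd\mathbb P$. ∎

**Lemma 2.** *Let $(\mathbf T,\mathbf X)$ be random, with $\mathbf X\in\mathbb C^{d\times N}$, and let $G$ be an event of probability tending to one. Independently of these and of each other, let $\mathbf O$ be a Haar $p\times d$ isometry, $p>2d$, and let $\mathbf W$ be a standard complex Gaussian $p\times N$ matrix. Let $\mathbb P_1$ and $\mathbb Q$ be the laws of $(\mathbf T,\mathbf O\mathbf X+\mathbf W)$ and $(\mathbf T,\mathbf W)$. With primes denoting a conditionally independent copy given $\mathbf T$, set $\mathbf H=\mathbf O^*\mathbf O'$ and*
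$$\mathcal M=\mathbb E\big[1_{G\cap G'}\exp(2\operatorname{Re}\operatorname{tr}\mathbf X^*\mathbf H\mathbf X')\big].$$
*If $\mathcal M=O(1)$, then $\mathbb P_1\lhd\mathbb Q$. If $\mathcal M\le1+o(1)$, their total variation distance tends to zero. Furthermore,*
$$\mathcal M\le\mathbb E\Big[1_{G\cap G'}\exp\frac{\|\mathbf X'\mathbf X^*\|_F^2}{p-2d}\Big].\tag{8}$$

*Proof.* Let $L$ be the density, with respect to $\mathbb Q$, of the part of $\mathbb P_1$ on which $G$ occurs. Gaussian integration gives $\mathbb E_{\mathbb Q}L^2=\mathcal M$, while $\mathbb E_{\mathbb Q}L\to1$. The first two claims follow from the Cauchy–Schwarz inequality.

The matrix $\mathbf H$ is a $d\times d$ corner of a Haar unitary matrix. Its density on $\{\|\mathbf H\|<1\}$ is proportional to [13]
$$\det(\mathbf I-\mathbf H\mathbf H^*)^{p-2d}=\exp\Big(-(p-2d)\sum_{k\ge1}\tfrac1k\operatorname{tr}(\mathbf H\mathbf H^*)^k\Big).\tag{9}$$
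Each trace is convex, so the negative log-density has Hessian at least $2(p-2d)$. By the Brascamp–Lieb variance inequality, $2\operatorname{Re}\operatorname{tr}\mathbf H\mathbf B$ has variance at most $2\|\mathbf B\|_F^2/(p-2d)$ under every linear exponential tilt. Since $\mathbb E\mathbf H=0$, integrating twice bounds its log moment generating function and gives (8). ∎

*Proof of Proposition 2.* By Lemma 1 we may use i.i.d. labels. Note that $s^2\le\nu/(1-\kappa)\to0$.

*Step 1: the competing model.* Let $\mathbf V$ hold the top $K_0$ eigenvectors of $\bar{\mathbf\Gamma}$, and let $\mathbf D$ be the diagonal matrix of their eigenvalues. Put $\mathbf a_\parallel=\mathbf V^*\mathbf a$ and $\mathbf a_\perp=\mathbf a-\mathbf V\mathbf a_\parallel$. Define
$$\bar{\mathbf\Gamma}_0=\mathbf V\mathbf D\mathbf V^*+\frac{s\,\mathbf a_\perp\mathbf a_\perp^*}{1-s\,\mathbf a_\parallel^*\mathbf D^{-1}\mathbf a_\parallel},\qquad \mathbf\Gamma_0=\bar{\mathbf\Gamma}_0-s\,\mathbf a\mathbf a^*.$$
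For large $N$, the block $\mathbf V^*\mathbf\Gamma_0\mathbf V=\mathbf D-s\mathbf a_\parallel\mathbf a_\parallel^*$ is positive definite. Its Schur complement vanishes by the Sherman–Morrison formula. So $\mathbf\Gamma_0$ is positive semidefinite of rank $K_0$, and the stated convergence follows from $s\to0$.

Reveal the rotated matrix $\mathbf V$ to the observer. In both models the data then have the form of Lemma 2, with $p=M-K_0$ and $d=K+1-K_0$. Here $\mathbf T$ consists of the vectors $\mathbf t_n=\mathbf V^*\mathbf y_n$, and $\mathbf X$ is the clutter and target part orthogonal to $\mathbf V$. The law of $\mathbf T$ is the same in both models, and hence so is $\mathbb Q$.

Let $\lambda$ be the norm of $\bar{\mathbf\Gamma}$, or of $\bar{\mathbf\Gamma}_0$, on the orthogonal complement of $\mathbf V$. Its limit $\lambda_\infty$ is below $\sqrt c$ in the original model and is zero in the competitor. We treat the two together.

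*Step 2: the information that $\mathbf T$ carries about $\mathbf X$.* Write
$$\mathbf t_n=\mathbf t_n^\circ+\xi_n\mathbf a_\parallel,\qquad \mathbf x_n=\mathbf x_n^\circ+\xi_n\mathbf a_\perp,$$
where $\xi_n$ is the contaminating amplitude. The clean parts are jointly Gaussian, with
$$\operatorname{Cov}(\mathbf t_n^\circ)=\mathbf C:=\mathbf I+\mathbf D-s\mathbf a_\parallel\mathbf a_\parallel^*,\qquad \mathbb E\,\mathbf x_n^\circ\mathbf t_n^{\circ*}=-s\,\mathbf a_\perp\mathbf a_\parallel^*.$$
Regressing $\mathbf x_n^\circ$ on $\mathbf t_n^\circ$ gives
$$\mathbf X=\mathbf\Sigma^{1/2}\mathbf Z+\mathbf a_\perp\mathbf r,\qquad r_n=\xi_n-s\,\mathbf a_\parallel^*\mathbf C^{-1}\mathbf t_n^\circ.$$
Here $\mathbf r$ is a row vector, $\|\mathbf\Sigma\|\le\lambda$, and $\mathbf Z$ is standard Gaussian and independent of $(\mathbf T,\mathbf r)$. Since $\mathbb E|\xi_n|^{2k}=\kappa\rho^{2k}k!$,
$$\mathbb E|r_n|^{2k}\le s\,k!\,C^k\qquad(k\ge1).\tag{10}$$

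The key estimate is
$$\mathbb E\big|\mathbb E[r_n\mid\mathbf t_n]\big|^2=O(\nu^2).\tag{11}$$
To prove it, put $\omega=\mathbf a_\parallel^*\mathbf C^{-1}\mathbf t_n$ and $q=\mathbf a_\parallel^*\mathbf C^{-1}\mathbf a_\parallel$. Let $f_u$ be the density of $\mathbf t_n$ given the contamination power $u\in\{0,\rho^2\}$, and let $f=(1-\kappa)f_0+\kappa f_{\rho^2}$. Gaussian regression gives $\mathbb E[r_n\mid\mathbf t_n,u]=(u-s)\omega/(1+uq)$. Therefore
$$\mathbb E[r_n\mid\mathbf t_n]=\kappa(1-\kappa)\rho^2\,(F_{\rho^2}-F_0)\,\frac{f_0}{f},\qquad F_u=\frac{\omega}{(1+uq)^2}\exp\frac{u|\omega|^2}{1+uq}.$$
Under $f_0$ we have $\omega\sim\mathcal N_{\mathbb C}(0,q)$. By (6), $\lim\rho^2q<1$, so $2uq/(1+uq)$ is bounded away from $1$ for $0\le u\le\rho^2$. Thus $\partial_uF_u$ is bounded in $L^2(f_0)$ on this interval, and $\|F_{\rho^2}-F_0\|_{L^2(f_0)}\le C\rho^2$. Since $f\ge(1-\kappa)f_0$, (11) follows.

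*Step 3: the second moment.* Choose $\eta>0$ with $(1+\eta)^3\lambda_\infty^2<c$, and set
$$G=\{\|\mathbf Z\|^2\le(1+\eta)N,\ \ \|\mathbf r\|^2\le\sqrt s\,N\}.$$
Its probability tends to one by the law of large numbers, (10) and Markov's inequality. With $S=\mathbf r'\mathbf r^*$,
$$\|\mathbf X'\mathbf X^*\|_F^2\le(1+\eta)\lambda^2\|\mathbf Z'\mathbf Z^*\|_F^2+C_\eta\big(\|\mathbf Z'\mathbf r^*\|^2+\|\mathbf Z\mathbf r'^*\|^2+|S|^2\big).\tag{12}$$
Fix any $B>0$. Integrating over $\mathbf Z'$ gives
$$\mathbb E\big[1_Ge^{B\|\mathbf Z'\mathbf r^*\|^2/N}\big]\le(1-B\sqrt s)^{-d}\to1,$$
and the symmetric term is treated in the same way.

The variable $S$ is a sum of i.i.d. terms, and (11) gives $\mathbb ES=O(N\nu^2)=o(\sqrt N)$. By (10) and Bernstein's inequality,
$$\mathbb P(|S-\mathbb ES|>x)\le4\exp\Big(-\frac{x^2}{C(sN+x)}\Big).$$
On $G\cap G'$ we have $|S-\mathbb ES|\le2\sqrt sN$ for large $N$. The tail restricted to this event is therefore at most $4\exp(-x^2/(C\sqrt sN))$ for every $x>0$. As $s\to0$,
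$$\mathbb E\big[1_{G\cap G'}e^{B|S|^2/N}\big]\le1+o(1).$$
If $s=0$, then $\mathbf r=0$ and these bounds are immediate.

Insert (12) into (8) and apply Hölder's inequality, with exponent $1+\eta$ on the first factor. Integrating that factor over $\mathbf Z'$ yields
$$\limsup\mathcal M\le\big(1-(1+\eta)^3\lambda_\infty^2/c\big)^{-d^2}.$$
By Lemma 2, the original model is contiguous to $\mathbb Q$, and the competitor approaches $\mathbb Q$ in total variation. The first is therefore contiguous to the second. ∎

*Proof of Proposition 3.* Use i.i.d. labels again. Apply Lemma 2 with $p=M$, $d=K+1$, no $\mathbf T$ and no truncation. Put $\lambda=\|\bar{\mathbf\Gamma}\|$, so that $\lambda^2<c$ for large $N$.

Given its label, a column $\mathbf x$ has covariance $\bar{\mathbf\Gamma}+\theta\mathbf a\mathbf a^*$, viewed as a $d\times d$ matrix. Here $\theta=(\epsilon-\kappa)\rho^2$ has mean zero and variance $\nu$. This covariance has norm at most $\lambda+\rho^2<1$, so the Gaussian integrals below converge. We have
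$$\mathcal M=\mathbb E\,\varphi(\mathbf H)^N,\qquad \varphi(\mathbf H)=\mathbb E\big[e^{2\operatorname{Re}\mathbf x^*\mathbf H\mathbf x'}\mid\mathbf H\big].$$

Define
$$\mathcal H=\begin{pmatrix}0&\mathbf H\\\mathbf H^*&0\end{pmatrix},\quad \mathcal G=\operatorname{diag}(\bar{\mathbf\Gamma},\bar{\mathbf\Gamma}),\quad \mathcal A=\operatorname{diag}(\mathbf a,\mathbf a),\quad \mathbf J=\sum_{k\ge0}\mathcal A^*(\mathcal H\mathcal G)^k\mathcal H\mathcal A.$$
Gaussian integration and the matrix determinant lemma give
$$\varphi(\mathbf H)=\frac{\mathbb E(1-\zeta)^{-1}}{\det(\mathbf I-\mathcal H\mathcal G)},\qquad \zeta=J_{11}\theta+J_{22}\theta'-(\det\mathbf J)\,\theta\theta'.$$

Let $h=\|\mathbf H\|$. In the series for $\mathbf J$, odd $k$ contribute nonnegative diagonal entries and even $k$ contribute off-diagonal entries. Hence
$$0\le J_{ii}\le\frac{\lambda h^2}{1-c},\qquad |J_{12}|\le\frac h{1-c},\qquad |\det\mathbf J|\le\frac{h^2}{(1-c)^2}.$$
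The bound on $\rho^2$ gives $|\zeta|\le9/16$. Also $\mathbb E\zeta=0$. Using $\nu\le\rho^4/4$ and $\nu\le s\rho^2\le\lambda\rho^2$,
$$\mathbb E\zeta^2\le\frac{2\lambda^2h^4\nu}{(1-c)^2}+\frac{h^4\nu^2}{(1-c)^4}\le\frac3{32}(1-c)^2\lambda^2h^4.$$
It follows that
$$\log\mathbb E(1-\zeta)^{-1}\le\tfrac{16}7\,\mathbb E\zeta^2\le\tfrac12\lambda^2(1-\lambda^2)h^4.$$

On the other hand, $\det(\mathbf I-\mathcal H\mathcal G)\ge\det(\mathbf I-\lambda^2\mathbf H\mathbf H^*)$. Comparing power series,
$$-\log\det(\mathbf I-\lambda^2\mathbf H\mathbf H^*)\le-\lambda^2\log\det(\mathbf I-\mathbf H\mathbf H^*)-\tfrac12\lambda^2(1-\lambda^2)h^4.$$
The last two displays give $\varphi(\mathbf H)\le\det(\mathbf I-\mathbf H\mathbf H^*)^{-\lambda^2}$.

Let $I(x)=\int_{\|\mathbf H\|<1}\det(\mathbf I-\mathbf H\mathbf H^*)^x\,d\mathbf H$. Rescaling and dominated convergence give $I(x)\sim(\pi/x)^{d^2}$ as $x\to\infty$. By (9),
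$$\mathcal M\le\frac{I(M-2d-\lambda^2N)}{I(M-2d)}\to(1-\ell^2/c)^{-d^2}<\infty.$$
Lemma 2 concludes the proof. ∎

**Remark 3.** The overlap assumption cannot be dropped. If $\mathbf a\perp\mathbf u_K$ and $\lim\gamma_K<\sigma^2\sqrt c$, reveal the span of $\mathbf a,\mathbf u_1,\dots,\mathbf u_{K-1}$. Its complement holds an independent clean sample with one subcritical spike, which cannot be detected consistently [3].

## 4. NUMERICAL EXAMPLE

Take $c=1/2$ and $\sigma^2=1$, so that the transition is at $\sqrt c\approx0.707$. Let
$$(\gamma_1,\gamma_2,\gamma_3)=(0.6,\,0.2,\,0.05),\qquad(\tau_1,\tau_2,\tau_3)=(0.5,\,0.2,\,0.2).$$
Clean training data are inseparable from white noise, by Proposition 3 with $\rho=0$.

Now let a target of power $\rho^2=0.5$ contaminate half of the samples. Its mean power $s=0.25$ would produce no outlier by itself. However, $\ell\ge\gamma_1+s\tau_1=0.725$, while the second eigenvalue of $\bar{\mathbf\Gamma}$ is at most $0.6$. The SCM thus has exactly one outlier, and counting outliers returns rank $1$. Theorem 2 returns rank $3$ and estimates all three clutter eigenvalues at rate $N^{-1/2}$.

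These statements are asymptotic, and no simulation is reported. Sample splitting and moment determinants were chosen to keep the proofs short, and the resulting constants may be large.

## 5. CONCLUSION

Target contamination can make the clutter rank blindly identifiable when clean data do not. One outlier suffices to lower the detection limit for the other clutter components from $\sigma^2\sqrt{M/N}$ to the optimal order $N^{-1/2}$. For targets of moderate power, the effect appears at about $N^{3/4}$ contaminated samples. We have proved that condition (3) is sharp in order when the contamination is fixed and, under (6), when the clutter is fixed. Its necessity when $\nu$ and $\gamma_K$ vanish together remains open, as do the thresholds for targets stronger than Propositions 2 and 3 allow.
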